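# The long-horizon limit of Voronoi model learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Voronoi reinforcement learning (VRL) algorithm plans in a nearest-neighbour model built from a sample of transitions, and is consistent for every fixed horizon. We determine what it predicts when the horizon grows with the sample. For expanding systems satisfying a non-degeneracy condition, about $n$ random transitions per action, and any horizon $T\gg\log n$, the predicted average return converges in law. The limit is the larger of two terms. The first, $\beta$, is the best mean reward of an invariant measure whose entropy is at least its rate of volume expansion. The second is random and comes from short cycles of the model. For almost every system of an affine family, $\beta$ is the true optimum, so that we obtain the exact limit law of the prediction error.

## 1 Problem statement

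Let $x_{t+1}=f(x_t,u_t)$ be a system on the flat torus $\mathcal X=\mathbb R^d/\mathbb Z^d$, with actions in $\mathcal U=\{a^1,\dots,a^m\}$, $m\ge2$, and a Lipschitz reward $\rho(x,u)$. The maps $f_u=f(\cdot,u)$ are $C^2$ and expanding:
$$\gamma|\xi|\le|Df_u(x)\xi|\le L_f|\xi|,\qquad \gamma>1 .$$
We write $\Delta(x,u)=|\det Df_u(x)|$. For a word $w$ of actions, $f_w$ applies its letters in order. The empty word gives the identity.

**Definition 1.1 (Maximal return)**
$$J^*_T(x_0)=\max_{\mathbf u\in\mathcal U^T}J^{\mathbf u}(x_0),\qquad J^{\mathbf u}(x_0)=\sum_{t=0}^{T-1}\rho(x_t,u_t).$$

Each action $u$ is tried at the points of a Poisson process $\mathcal P_u$ of intensity $n$ on $\mathcal X$, and these processes are independent. The VRL model of Fonteneau and Ernst [1] assigns to $(x,u)$ the successor and the reward observed at the point of $\mathcal P_u$ nearest to $x$.

**Definition 1.2 (Predicted return)**
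$\tilde J^*_{n,T}(x_0)$ is the maximal $T$-stage return in this model.

The algorithm outputs this number together with its plan. The cells have radius $O((\log n/n)^{1/d})$ with high probability, and errors grow at most like $L_f^T$. Hence $(\tilde J^*_{n,T}-J^*_T)/T\to0$ when $T\le c\log n$ with $c$ small.

Over longer horizons the planner can steer with the rounding errors of its own model. Our problem is to find the limit of $\tilde J^*_{n,T}(x_0)/T$ when $T/\log n\to\infty$. We do not study the return obtained by executing the plan.

## 2 Model learning over long horizons

Guarantees for related methods over unbounded horizons rest on discounting [2], or on ergodicity or contraction conditions on the transitions [3, 4]. They do not cover undiscounted deterministic expanding systems. Discretizations of a single chaotic map, without a planner, are studied in [5, 6].

The closest results we know of concern the best mean-weight cycle of a complete graph with independent weights [7, 8]. There too, long cycles produce a deterministic threshold that short cycles sometimes beat. In the VRL model the edges are dependent and almost deterministic, and the threshold depends on the dynamics.

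Formula (3) below has the form of the speed of a branching random walk [9], and the constraint in (2) resembles data-rate conditions in control [10]. We borrow the second moment method over random paths from oriented percolation [11]. Section 4.2 uses the transversality method of [12].

## 3 The Voronoi graph

### 3.1 Finite sample

Let $G_n$ be the directed graph with vertices $v=(x,u)$, $x\in\mathcal P_u$. Put $y(v)=f_u(x)$ and $\rho(v)=\rho(x,u)$. There is an edge from $v$ to $(x',u')$ if $x'$ is the point of $\mathcal P_{u'}$ nearest to $y(v)$. Trajectories of the model are walks in $G_n$. Paths and cycles have no repeated vertex. We write $\delta=n^{-1/d}$.

### 3.2 Limit graph

Magnifying by $1/\delta$ around every point gives the following object. For $(z,u)\in\mathcal X\times\mathcal U$, let $\Pi_{z,u}$ be independent Poisson processes of unit intensity on $\mathbb R^d$. Only countably many of them will be used. Let $N_{z,u}(\eta)$ be the point of $\Pi_{z,u}$ nearest to $\eta$.

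**Definition 3.1 (Limit graph)**
$G_\infty$ has vertices $(z,u,\xi)$ with $\xi\in\Pi_{z,u}$, rewards $\rho(z,u)$, and edges
$$(z,u,\xi)\to\big(f_u(z),\,u',\,N_{f_u(z),u'}(Df_u(z)\xi)\big),\qquad u'\in\mathcal U .$$
The *basin* of a vertex or cycle is the set of vertices from which it can be reached. A cycle is *accessible* if its basin is infinite.

## 4 Theoretical analysis

Define $F(\omega,x)=((\omega_1,\omega_2,\dots),f_{\omega_0}(x))$ on $\mathcal U^{\mathbb N}\times\mathcal X$, and view $\rho$ and $\Delta$ as functions of $(x,\omega_0)$. Every cycle of $G_\infty$ lies over a periodic orbit of $F$ and has the same mean reward.

**Assumption 4.1 (Non-degeneracy)**

(a) For distinct words $v,v'$, the set $Z=\{f_v=f_{v'}\}$ is finite, and $\mathrm{dist}(f_v(x),f_{v'}(x))\ge c\min(1,\mathrm{dist}(x,Z))^\nu$ for some $c,\nu>0$ depending on the words.

(b) If $(\omega,x)$ and $(\omega',x)$ eventually enter the same periodic orbit of $F$, then $\omega=\omega'$.

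No uniformity in the words is required. Examples are given in Section 4.2.

For $\theta\in\mathbb R$, let
$$\mathcal L_\theta\varphi(y)=\sum_u\sum_{x:f_u(x)=y}\frac{e^{\theta\rho(x,u)}}{\Delta(x,u)}\varphi(x).$$
The map $F$ is open, distance-expanding and topologically exact. By the thermodynamic formalism for such maps [13], $\mathcal L_\theta$ has a positive continuous eigenfunction $h_\theta$ with eigenvalue $e^{P(\theta)}$, the function $P$ is differentiable, and
$$P(\theta)=\max_\mu\Big(h(\mu)+\int(\theta\rho-\log\Delta)\,d\mu\Big).\tag{1}$$
Here $\mu$ ranges over the $F$-invariant probability measures, and the entropy $h(\mu)$ is affine and upper semicontinuous. Since $\int\mathcal L_0\varphi=m\int\varphi$, we have $P(0)=\log m$.

We also use *bounded distortion*: along an inverse branch of $f_w$ on a bounded subset of $\mathbb R^d$, the sums of $\rho$ and of $\log\Delta$ vary by $O(1)$, uniformly in $w$. This remains true if translations are inserted between the maps.

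**Definition 4.2 (Entropy-constrained value)**
$$\beta=\max\Big\{\int\rho\,d\mu:\ h(\mu)\ge\int\log\Delta\,d\mu\Big\}.\tag{2}$$

The minimax theorem, with multiplier $1/\theta$, and (1) give
$$\beta=\inf_{\theta>0}P(\theta)/\theta.\tag{3}$$

### 4.1 Limit law of the predicted return

**Theorem 4.3 (Long-horizon limit of the VRL algorithm)**
*Let Assumption 4.1 hold, let $x_0$ be uniform on $\mathcal X$ and independent of the sample, and let $T_n/\log n\to\infty$. Then*
$$\frac{\tilde J^*_{n,T_n}(x_0)}{T_n}\ \xrightarrow{\ \text{law}\ }\ \Lambda=\max\Big(\beta,\ \sup\{\text{mean reward of }\mathcal C:\ \mathcal C\text{ an accessible cycle of }G_\infty\}\Big).$$
*Moreover:*

1. *Almost surely, $\Lambda$ equals $\beta$ or the mean reward of a periodic orbit of $F$.*
2. *Every periodic mean reward larger than $\beta$ is taken with positive probability.*
3. *$\mathbb P(\Lambda\le b)>0$ for every $b>\beta$.*

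The proof rests on six lemmas. The first gives the upper bound, and the others construct walks of length $O(\log n)$. Throughout, $n$ is large, and the constants $c,C>0$ do not depend on $n$ and may change from line to line. The volume of the unit ball is $\varpi$.

A *link* is any ordered pair of vertices $v$ and $v'=(x',u')$ of $G_n$. Its length is $\lambda=\mathrm{dist}(y(v),x')/\delta$.

**Lemma 4.4 (Rewards of cycles and paths)**
*For $b>\beta$ there are random variables $\Xi_n\ge0$ of bounded expectation such that every cycle of $G_n$ satisfies $\sum(\rho-b)+c\sum\lambda\le\Xi_n$, and every path satisfies $\sum(\rho-b)\le\Xi_n+C\log n$.*

**Proof.** By (3), choose $\theta>0$ with $P(\theta)<\theta b$. The *radius* of a link is $r=\mathrm{dist}(y(v),\mathcal P_{u'})/\delta\le\lambda$, and the link is a *jump* if $r<\lambda$. Its *witness* is $B(y(v),\bar r\delta)\times\{u'\}$, where $\bar r=r$ if $r\le M_0$ and $\bar r=r/2$ otherwise. This open set contains no vertex.

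A *circuit* is a cyclic sequence of distinct vertices whose links have pairwise disjoint witnesses. Its score is
$$\Psi=\theta\sum(\rho-b)+2\eta\sum r-\sum_{\text{jumps}}\big(\kappa+(d+1)\log(1+\lambda)\big).$$

*Step 1: for suitable $\eta,M_0,\kappa>0$, $\mathbb E\sum_{\text{circuits}}e^\Psi$ is bounded.* Apply the multivariate Mecke formula [14], and sum over the value $j=\lfloor r\rfloor$ at each jump. The witness of such a jump contains a ball of radius $j\delta/2$. Disjoint balls are empty independently. Apart from the reward factor, a link with displacement $\delta\xi$ therefore contributes at most $n\phi(\xi)$, where, for small $\eta$,
$$\phi(\xi)=e^{2\eta|\xi|-\varpi|\xi|^d}+\mathbf 1_{|\xi|>M_0}\,e^{2\eta|\xi|-c|\xi|^d}+Ce^{-\kappa}(1+|\xi|)^{-d-1}.$$
Since $\int e^{-\varpi|\xi|^d}d\xi=1$, we can arrange that $e^{P(\theta)-\theta b}\int\phi<1$.

For circuits of length $\ell$, change variables from the positions to the displacements. The Jacobian is $|\det(A-I)|\ge(1-1/\gamma)^d\prod\Delta$, where $A$ is the product of the differentials.

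Fix the actions and the displacements, and let $G:\mathbb R^d\to\mathbb R^d$ lift the composition of the translated maps. The first position $x\in[0,1)^d$ solves $G(x)=x+j$ for some $j\in\mathbb Z^d$. As $G^{-1}$ is a contraction, $j$ determines $x$, and $G^{-1}(j)$ is within $\sqrt d$ of $x$. So each preimage of $0\in\mathcal X$ accounts for boundedly many solutions, whose weights are comparable to its own by bounded distortion.

Integrating over the displacements, the circuits of length $\ell$ contribute at most $Ce^{-\theta b\ell}(\mathcal K^\ell1)(0)$. Here $\mathcal K$ is $\mathcal L_\theta$ followed by convolution with $n\phi(\cdot/\delta)$. By uniform continuity, $\mathcal Kh_\theta\le(e^{P(\theta)}\int\phi+o(1))h_\theta$. The sum over $\ell$ is thus bounded.

*Step 2: cutting into circuits.* Take a cycle $v_1,\dots,v_\ell$, or a path closed by the link $(v_\ell,v_1)$, and put $v_{\ell+1}=v_1$. Let $r_t$ and $\lambda_t$ refer to the link $(v_t,v_{t+1})$. Append these links in order, maintaining a chain of links with disjoint witnesses.

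If the witness of link $t$ meets an earlier witness of the chain, let $(a,a')$ be the latest such link, and let $r$ be its radius. Then $a'$ and $v_{t+1}$ carry the same action. Cut off $a',\dots,v_t$, close it by the link $(v_t,a')$, and replace $(a,a')$ by $(a,v_{t+1})$. The outgoing link of every vertex keeps its radius and its witness, so the piece cut off is a circuit. If there are $g$ cuts in all, the vertices end up partitioned into $g+1$ circuits.

At a cut, $\mathrm{dist}(y(a),y(v_t))/\delta\le\bar r+r_t$, and hence $r\le\bar r+2r_t$. This forces $r\le\max(M_0,4r_t)$. The link $(a,v_{t+1})$ therefore has length at most $C(1+\lambda_t)$. The link $(v_t,a')$ has length at most $C(1+\lambda_t+\lambda_{t'})$, where $t'$ is the cut that created $(a,a')$, if there is one. Each cut plays the role of $t'$ at most once.

On edges, $\lambda_t=r_t$. The total jump penalty of the circuits is thus at most
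$$C\sum_{\text{cuts}}\big(1+\log(1+r_t)\big)\le\eta\sum_t r_t+C'g,$$
plus $C\log n$ in the case of a path. Up to that last term,
$$\theta\sum(\rho-b)+\eta\sum r_t\le\sum_{\text{the }g+1\text{ circuits}}(\Psi+C')\le\sum_{\text{all circuits}}e^{\Psi+C'}=:\theta\,\Xi_n .\qquad■$$

A *block* $e$ is a true trajectory $x_0,\dots,x_k$ with a word $w\in\mathcal U^k$. Its *sites* are $x_0,\dots,x_{k-1}$. We write $\rho(e)$ for the sum of its rewards and $\Delta(e)$ for the product of its Jacobians. The *search ball* of a step of the model is the closed ball centred at the current state with the selected sample point on its boundary.

Given $M$, the block is *open* if, from every state in $\bar B(x_0,\delta)$, the model trajectory under $w$ ends in $B(x_k,\delta)$ and has its search ball at time $t$ inside $B(x_t,M\delta)$ for all $t<k$. This event depends only on the sample in the balls $B(x_t,M\delta)$. The same definition, magnified, applies in $G_\infty$. Let $\pi(e)$ be the probability that $e$ is open.

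**Lemma 4.5 (Open blocks)**
*There is $c_0\in(0,1)$, independent of $k$, with the following property. For each $k$ there is $M$ such that $\pi(e)\ge c_0/\Delta(e)$ for all blocks whose sites are more than $2M\delta$ apart. In $G_\infty$ it suffices that the sites be distinct.*

**Proof.** Magnify around the sites, and extend the sample there to independent Poisson processes on $\mathbb R^d$. The rounding errors $\xi_1,\dots,\xi_{k-1}$ are independent with density $e^{-\varpi|\xi|^d}$, and are independent of the process at $x_0$. For some $c_1$ independent of $k$, we have $\sum\gamma^{-t}|\xi_t|\le c_1$ with probability at least $1/2$.

On this event, the linearized trajectory through a first sample point $\xi_0$ ends at $A(\xi_0+\zeta)$, where $A=Df_w(x_0)$ and $\zeta$ is a function of $\xi_1,\dots,\xi_{k-1}$ with $|\zeta|\le c_1$. With conditional probability $c/\Delta(e)$, the ball $B(0,c_1+3)$ contains exactly one point $\xi_0$ of the first process, and this point lies in $-\zeta+A^{-1}B(0,1/2)$. Then all of $\bar B(0,1)$ is rounded to $\xi_0$, and the linearized trajectory ends in $B(0,1/2)$. All magnified displacements are bounded in terms of $k$, which gives $M$ and makes the linearization error uniformly $o(1)$. ■

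A *backward chain* picks a random block ending at a given point, then a block ending at the start of that one, and so on.

**Lemma 4.6 (Backward chains)**
*Let $b<\beta$ and $N=\lceil\log n\rceil$. For large $k$ there are two Markov rules for picking blocks, called free and greedy, with the following properties.*

1. *Under both rules, a block $e$ has probability at most $c_0/(2\Delta(e))$. Greedy blocks satisfy $\rho(e)\ge kb$.*
2. *Under any sequence of rules, the point $t$ steps before the end lies in a given ball of radius $r$ with probability at most $C(\vartheta^t+r^\alpha)$, where $\vartheta<1$ and $\alpha>0$.*
3. *After at least $N$ consecutive free blocks, the chain lies in a given ball of radius $a\delta$, with $a\ge1$ fixed, with probability between $c/n$ and $Ca^d/n$.*

**Proof.** Let $b<b'<b''<\beta$. Give the blocks ending at $0$ probabilities proportional to $1/\Delta(e)$. Then $k^{-1}\log\mathbb Ee^{\theta\rho(e)}\to P(\theta)-\log m$, which is differentiable. The Gärtner–Ellis lower bound [15, Theorem 2.3.6] yields
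$$\liminf_k\frac1k\log\sum_{\rho(e)>kb'}\frac1{\Delta(e)}\ge\inf_{\theta\ge0}\big(P(\theta)-\theta b''\big)>0.\tag{4}$$
The last inequality follows from (3) and $P(0)>0$.

Take the blocks in (4), and add one that differs from one of them only in its first site. Each continues to an inverse branch on $[0,1)^d$. At a point $y\in[0,1)^d$, the greedy rule picks one of these branches, with probability proportional to $1/\Delta$ of its block at $0$, and applies it to $y$. The free rule picks a block $e$ from $x$ to $y$ with probability $h_0(x)/(m^k\Delta(e)h_0(y))$. For large $k$, claim 1 follows from (4), $m\ge2$ and bounded distortion.

Let $\mu_j(r)$ be the largest probability of a ball of radius $r$ after $j$ blocks. For small $r$ we have $\mu_{j+1}(r)\le\vartheta_0\,\mu_j(L_f^kr)$ with $\vartheta_0<1$. For the greedy rule, this holds because the branch probabilities do not depend on $y$ and a small ball misses the image of one of the two special branches. For the free rule, each word gives at most one block starting in the ball, and its probability is at most $Cm^{-k}\gamma^{-dk}$. Iterating proves claim 2 at the ends of blocks. If an intermediate site lies in a given ball, the end of its block lies in one of $m^k$ balls of comparable radius, so claim 2 holds at all sites.

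For each word of length at least $kN$, the images of $[0,1)^d$ under the inverse branches tile $\mathcal X$ and have diameter below $\delta/2$. By bounded distortion, the free chain picks each with probability comparable to its volume divided by the number of words. This proves claim 3. ■

A *root* is either a cycle of $G_\infty$, chosen as a function of the processes along its periodic orbit $O$, or a vertex $(x,a^1,N_{x,a^1}(0))$. Its *nodes* are the points of $\mathcal X$ from which some word leads to $O$, respectively to $x$. The *level* of a node is the length of the shortest such word.

By Assumption 4.1(b) in the first case, and by 4.1(a) for $x$ outside a countable set in the second, the nodes form a tree. Each node $z$ has a single action $u(z)$ leading towards the root, and it has at least two children. Furthermore:

(T) At most one word leads from a given point to a given node of level $\ge1$.

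Call a vertex of the basin *wide* if no other point of its process lies within distance $3$. Its cell then contains the closed unit ball around it.

**Lemma 4.7 (Infinite basins)**
*Given the processes of level $0$, the basin of a root is infinite with positive probability. On that event, almost surely, for each $Q$ some level $\ge1$ has $Q$ nodes carrying wide vertices.*

**Proof.** Let $A_z$ be the union of the open cells of the basin's vertices over $z$. Over a child $z'$, the basin consists of the points of $\Pi_{z',u(z')}$ in $Df_{u(z')}(z')^{-1}A_z$. Level $0$ of the basin is finite, since $|N_{z,u}(\eta)-\eta|=o(|\eta|)$ almost surely and distant vertices are therefore repelled. Hence every level is finite.

With positive probability, a given node $z$ of level $1$ has $A_z\supset B(0,1)$. Run the free chain from $z$ for $j$ blocks, and let $Z_j$ be the average of $\prod\mathbf 1_{e\text{ open}}/\pi(e)$ over this chain. Then $\mathbb EZ_j=1$. Two chains that share exactly $i$ blocks have disjoint sites after block $i+1$. Lemmas 4.5 and 4.6(1) thus give $\mathbb EZ_j^2\le C\sum_i2^{-i}$. So $\mathbb P(Z_j>0)\ge c$ for all $j$, which proves the first claim.

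Let $W_i$ be the sum of the volumes $|A_z|$ over level $i$. Given the levels up to $i$, the next one is empty with probability at least $e^{-CW_i}$. By Lévy's zero–one law, $W_i\to\infty$ almost surely when the basin is infinite.

The number $I$ of wide vertices over a child of $z$ has conditional mean of order $|A_z|$ and variance at most $C|A_z|$, since only points within distance $6$ interact. Thus $\mathbb P(I\ge1)\ge c\min(|A_z|,1)$, and $I\ge c|A_z|$ with probability tending to one as $|A_z|\to\infty$. Each wide vertex contributes volume at least $\varpi$.

Consequently there is $V$ such that, if $|A_z|\ge V$, all descendants of $z$ that are $Q$ generations below it carry wide vertices with probability at least $1/2$. If instead all $|A_z|<V$ and $W_i$ is large, then by independence level $i+1$ has $Q$ such nodes with probability at least $1/2$. Lévy's law gives the second claim. ■

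For the next two lemmas, fix a tree, $Q$ nodes of a common level $H\ge1$, and a constant $M_2$. Let $\mathcal D$ be the union of the balls of radius $M_2\delta$ around the nodes of level at most $H$. The *targets* $y_1,\dots,y_Q$ are points within $M_2\delta$ of the chosen nodes, one for each.

Run a backward chain for $\ell=O(\log n)$ blocks from a uniformly chosen target. It produces a *route* $z_0,\dots,z_L$, where $L=k\ell$ and $z_L$ is the target. Denote its law by $\mathbf P$. Another block or route *touches* it if two of their sites are within $2M\delta$.

Given constants $R,M_3,r_0$, say that a word $v$ *joins* $s$ to $s'$ if $\mathrm{dist}(f_v(z_s),z_{s'})\le M_3L_f^{|v|}\delta$. The route is *good* if the following hold.

* (G1) For every extension of the route by $R$ earlier steps, and all $-R\le s,s'<L$: if $v$ joins $s$ to $s'$, then either $s'=s+|v|$ and $v$ is the route's own word between these times, or $|v|>r_0$ and $|s-s'|\le|v|^2$.
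* (G2) No site is within $M\delta$ of $\mathcal D$.
* (G3) An independent route touches it with probability at most $2/Q$.

**Lemma 4.8 (Good routes)**
*$\mathbf P(\text{good})\to1$, uniformly in the targets.*

**Proof.** Since $L=O(\log n)$, there is $\vartheta_*<1$ with $\vartheta^t+\delta^\alpha\le2\vartheta_*^t$ for all relevant $t$. Call $L-s$ the *depth* of $z_s$. Sites of bounded depth lie within $O(\delta)$ of nodes descending from the chosen one.

A site of depth $i$ violates (G2) with probability at most $C\vartheta_*^i$, and with probability zero when $i$ is fixed and $n$ is large. This gives (G2). Likewise, for independent routes to different targets, sites of depths $i$ and $j$ touch with probability at most $C\vartheta_*^{\max(i,j)}$, and never when $i,j$ are fixed and $n$ is large. Such routes touch with probability $o(1)$, and Markov's inequality gives (G3).

A bounded number of extra free blocks produces any given extension with probability bounded below. It therefore suffices to prove (G1) without extensions. Consider a violation with $|v|=r$ and $|s-s'|=t$. Let $z$ be the earlier of the two sites, and let $i$ be its depth. Then
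$$\mathrm{dist}(f_{v'}(z),f_{v''}(z))\le M_3L_f^r\delta\tag{5}$$
for two distinct words. If $s\le s'$, these are the route's own word and $v$. Otherwise they are the own word followed by $v$, and the empty word.

Suppose first that $t\ge t_0$, with $t_0$ large, so that $r<\sqrt t$. Given the later site, $z$ must lie in one of $C^r$ balls of radius $C^{r+1}\delta$. This has probability at most $C^{r+1}\vartheta_*^t$. Also, $f_{v'}-f_{v''}$ is an expanding covering of the torus of degree at most $C^t$. So (5) confines $z$ to $C^t$ deterministic balls of radius $C^t\delta$, which has probability at most $C^t\vartheta_*^i$. A geometric mean with a small weight $a$ on the second bound gives
$$C^{\sqrt t+1}\,\vartheta_*^{\,t/2+ai}.$$
The sum of this over $r$, $i$ and $t\ge t_0$ is small when $t_0$ is large.

For $t<t_0$ there are finitely many pairs of words. By Assumption 4.1(a), $z$ lies within $C\delta^{c}$ of a fixed finite set. By Lemma 4.6(2), the depths $i\ge i_0$ contribute at most $C\vartheta^{i_0}+o(1)$. Violations with $i<i_0$ for arbitrarily large $n$ would contradict (T) in the limit. Let $n$, then $i_0$, then $t_0$ tend to infinity. ■

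**Lemma 4.9 (Connection)**
*Let $b<\beta$ and $\epsilon>0$. There are $K=K(b)$ and $Q=Q(b,\epsilon)$ with the following property. Let the targets be functions of the sample in $\mathcal D$, and let $x$ be uniform and independent of the sample. Given the sample in $\mathcal D$, with probability at least $1-\epsilon-o(1)$, some model trajectory from $x$ begins with $a^1$, has length between $\log n$ and $K\log n$, has mean reward at least $b$, and ends within $\delta$ of a target.*

**Proof.** Apply Lemma 4.6 with a threshold in $(b,\beta)$, which fixes $k$ and $M$. The chain uses $K_1\ell_2$ greedy blocks followed by $\ell_2$ free blocks, where $\ell_2=O(\log n)$ is specified below. Take $K_1$ so large that every route has mean reward at least $b+c$. In this proof, $c$ and $C$ do not depend on $Q$, $R$ or $r_0$.

*Step 1: sources.* The *sources* are the $S=m^{R-1}$ model states $s_w$ reached from $x$ by the words $w$ of length $R$ beginning with $a^1$. Let $\mathcal D_x$ be the union of the balls $B(f_v(x),M_1\delta)$ over $|v|\le R$. For almost every $x$, their centres are distinct and are not nodes.

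Choose $M_1=M_1(R,\epsilon)$ so that, with probability at least $1-\epsilon/2-o(1)$, all states and search balls of these trajectories lie in the corresponding balls, and the sources are more than $2\delta$ apart. Condition on $x$ and on the sample in $\mathcal D\cup\mathcal D_x$, and assume this event.

Let $E$ be the event that $z_0$ is within $\delta$ of a source. By Lemma 4.6(3), $cS/n\le\mathbf P(E)\le CS/n$. For a fixed route, $E$ requires some $f_w(x)$ to be within $(M_1+1)\delta$ of $z_0$, which has probability $O(1/n)$ over $x$. Goodness does not depend on $x$. By Lemma 4.8 and Markov's inequality, we may therefore assume $\mathbf P(E,\text{ not good})=o(1/n)$.

Take $M_3=4M+2M_1+2$ and $r_0\ge R$. A good route starting within $\delta$ of $s_w$ extends along $w$ to a point $z_{-R}$ within $(M_1+1)\delta$ of $x$. By (G1) and (G2), the balls of radius $M\delta$ around $z_0,\dots,z_{L-1}$ are disjoint and avoid $\mathcal D\cup\mathcal D_x$. Its blocks are thus open independently, with their unconditioned probabilities. Put
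$$Z=\mathbf E\Big[\mathbf 1_{E,\ \text{good}}\prod_e\frac{\mathbf 1_{e\text{ open}}}{\pi(e)}\Big].$$
Then $\mathbb EZ\ge cS/n$, and $Z>0$ gives the required trajectory.

Fix a good route in $E$, with source $s_w$. For an independent second route, let $\Phi$ be the product of $\Delta(e)/c_0$ over its blocks that touch the first. The other blocks are independent of the first route. So $\Phi$ bounds the joint probability that both routes are open, divided by the product of the two probabilities, whenever the second route is also good and in $E$. We shall prove
$$\mathbf E[\Phi;\ \text{touch},\ E]\le\frac{CS}n\Big(\frac1Q+\frac1S+o(1)\Big).\tag{6}$$
Routes that do not touch contribute no covariance. Hence (6) and Chebyshev's inequality give $\mathbb P(Z=0)\le C(1/Q+1/S)+o(1)$, and it remains to choose $Q$ and $R$ large.

*Step 2: runs and gaps.* Number the blocks $e_1,\dots,e_\ell$ of the second route in the order in which they are generated. Group the touching blocks into *runs*, starting a new run when the gap between successive indices exceeds $D$. Take $r_0\ge(D+1)k$.

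Suppose that a run contains $e_j$ and $e_{j+i}$. By (G1), between successive contacts the second route uses the word of the first. It stays within $O(\delta)$ of the first route, so it also uses the same inverse branches. The blocks strictly between $e_j$ and $e_{j+i}$ are therefore determined by $e_1,\dots,e_j$. By Lemma 4.6(1), the *weight* of such a run, meaning its conditional probability times its factors in $\Phi$, is at most $C2^{-i}$.

Choose $\sigma\in(1/2,1)$ with $\vartheta^t+\delta^\alpha\le2\sigma^{\min(t,N)}$ for all $t$, and condition on the chain up to a touching block $e_j$. By (G1), $e_{j+t}$ can touch only $Ct^2$ sites of the first route. So it touches with probability at most $Ct^2\sigma^t$ if $t\le N$, and at most $CL\sigma^N$ if $t>N$. Also, if $\ell-j=t\le N$, the chain finishes within $\delta$ of a given source with probability at most $C\sigma^t$.

Fix $\sigma_1\in(\sigma,1)$, and choose $D$ so that
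$$\sum_{i\ge0}C(2\sigma_1)^{-i}\cdot\sum_{t>D}Ct^2(\sigma/\sigma_1)^t\le\tfrac14 .$$
Gaps longer than $N$ have total weight $o(1)$. Conditioning successively and summing geometric series gives two bounds.

* (A) All sequences of runs and gaps from a given first touching block have total weight at most $C$.
* (B) From a touching block $e_{\ell-j}$, the sequences that finish at a given source, with all gaps at most $N$ including the final one, have total weight at most $C\sigma_1^j$.

Put $N_2=\lceil2\log n/\log(1/\sigma_1)\rceil$ and $\ell_2=N+N_2+1$.

*Step 3: proof of (6).* If at least $N$ blocks follow the last touching block, then $E$ has conditional probability at most $CS/n$. By (A) and (G3), this case contributes at most $CS/(nQ)$.

Otherwise, let $e_{\ell-j}$ begin the last run that is either the first run or is preceded by a gap longer than $N$. By (A) and (B), the terms with $j>N_2$ contribute at most $CSn^{-2}$.

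If $j\le N_2$, the $N$ blocks before $e_{\ell-j}$ are free and come after all earlier runs. By Lemma 4.6(3), $e_{\ell-j}$ then touches a given site $z_s$ with conditional probability at most $C/n$. If the second route starts near $s_{w'}$, some word beginning with $w'$ and of length at most $r_j=R+(j+1)k$ joins $-R$ to $s$. By (G1), either $w'=w$ and $s<(j+1)k$, or $r_j>r_0$ and $s<r_j^2$. These terms contribute at most
$$\frac Cn\sum_{j\ge0}\sigma_1^j\Big((j+1)k+S\,r_j^2\,\mathbf 1_{r_j>r_0}\Big),$$
where the threshold $r_0$ in the indicator is the constant of (G1). This is at most $C/n$ once that constant is large in terms of $R$, which proves (6). ■

**Proof of Theorem 4.3.** Couple the sample with $G_\infty$ so that, at each of the countably many relevant points $z$, the magnified sample and $\Pi_{z,u}$ agree on any fixed ball with high probability. The magnified maps converge to their differentials, and almost surely $G_\infty$ has no ties. So every finite part of $G_\infty$ has a counterpart in $G_n$ with high probability.

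*Step 1: infinite basins are reached.* Fix a root, $b<\beta$ and $\epsilon>0$, and take $Q$ from Lemma 4.9. If the basin is infinite, Lemma 4.7 gives a first level $H$ with $Q$ nodes carrying wide vertices. Use their counterparts as targets. From within $\delta$ of a target, the model reaches the root in $H$ steps.

Up to an arbitrarily small probability, we may bound $H$. For each value of $H$, the event that it occurs and the ranks by norm of the selected points are discrete functions of the processes of level at most $H$. For large $M_2$ they agree, again up to an arbitrarily small probability, with functions of the points of norm below $M_2$. We apply Lemma 4.9, sum over the values of $H$, and let $\epsilon\to0$. This gives:

(C) Except with probability $o(1)$, if the basin is infinite, then an independent uniform state leads to the root by a walk of length $O(\log n)$ that begins with $a^1$ and has mean reward at least $b-o(1)$.

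*Step 2: short cycles.* Fix $p$. By Lemma 4.4, the edge lengths $\lambda$ on cycles of $G_n$ with at most $p$ vertices are bounded in probability. Since $\|(Df_w-I)^{-1}\|\le1/(\gamma-1)$, these cycles lie within $O(\delta)$, in probability, of the finitely many orbits of period at most $p$. Hence $G_\infty$ has finitely many cycles of length at most $p$, and with high probability those of $G_n$ are exactly their counterparts.

By (C), the accessible ones are reached from $x_0$ in $O(\log n)$ steps. A finite basin is reproduced in full in $G_n$. Its cells have total volume $O(1/n)$ in probability, so with high probability $x_0$ does not reach it. Let $\Lambda_p$ be the best mean reward of an accessible cycle of length at most $p$, or $-\infty$ if there is none.

*Step 3: upper bound.* Write $V_n=\tilde J^*_{n,T_n}(x_0)/T_n$. A walk from $x_0$ decomposes into one path and cycles reachable from $x_0$. For $b>\beta$, Lemma 4.4 and Step 2 give
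$$V_n\le\max(\Lambda_p,\ b+\Xi_n/p)+o(1)$$
in probability. Letting $p\to\infty$ and $b\downarrow\beta$ gives $V_n\le\Lambda+o(1)$.

*Step 4: lower bound.* Step 2 gives $V_n\ge\Lambda_p-o(1)$. Now let $b<\beta$, and take independent uniform points $x_1,\dots,x_j$. Their trees are almost surely disjoint, so by Lemma 4.7 their roots have infinite basins independently and with the same positive probability. With probability close to one for large $j$, at least two of them do.

By (C), each of these two roots leads to the other with mean reward at least $b-o(1)$, and $x_0$ leads to both. All these walks have length $O(\log n)$. Repeating the resulting closed walk gives $V_n\ge b-o(1)$. Hence $V_n\to\Lambda$ in probability under the coupling.

*Step 5: the law of $\Lambda$.* Let $b>\beta$. By Lemma 4.4, applied with a threshold in $(\beta,b)$, the probability that $G_\infty$ has a cycle of length above $p$ and mean above $b$ is at most $C/p$. So finitely many cycles have mean above $b$, which proves claim 1.

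By Assumption 4.1(b), the tree of a periodic orbit contains no point of another periodic orbit. Distinct orbits therefore use independent processes.

An orbit carries no cycle with positive probability. Indeed, with positive probability each of its processes avoids $B(0,1)$ and satisfies $|N_{z,u}(\eta)-\eta|\le\frac{\gamma-1}{2\gamma}|\eta|$ for all $|\eta|\ge\gamma$. Norms then grow by a factor of at least $(\gamma+1)/2$ at each step. Taking $p$ with $C/p<1$ and using independence, we find that with positive probability no cycle has mean above $b$. This proves claim 3.

An orbit does carry a cycle if each of its processes has exactly one point in $B(0,1)$, of norm below $1/(4L_f)$. By Lemma 4.7, this cycle is accessible with positive probability, independently of which other orbits carry cycles. The preceding paragraph, with $b$ equal to its mean, proves claim 2. ■

### 4.2 Comparison with the true return

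Call a system *affine* if $f_u(x)=qx+\tau_u$, where $q\ge3$ is an integer.

**Theorem 4.10 (True long-run value)**

1. *For every system of Section 1, $\limsup_TJ^*_T(x)/T\le\beta$ for almost every $x$.*
2. *An affine system satisfies Assumption 4.1 if $\sum c_u\tau_u\ne0$ in $\mathcal X$ for every nonzero integer vector $(c_u)$ of sum zero.*
3. *Fix $q$ and $\rho$. For almost every $\tau$, $J^*_T(x)/T\to\beta$ for almost every $x$. In the setting of Theorem 4.3, the error $(\tilde J^*_{n,T_n}(x_0)-J^*_{T_n}(x_0))/T_n$ then converges in law to $\Lambda-\beta$.*

**Proof.** We have $\int\sum_{\mathbf u}e^{\theta J^{\mathbf u}(x)}dx=\int\mathcal L_\theta^T1\le Ce^{TP(\theta)}$. Markov's inequality, the Borel–Cantelli lemma and (3) give claim 1.

For claim 2, words of different lengths give maps whose difference is affine and nonsingular. Two trajectories from the same point differ at time $t$ by $\sum c_u(t)\tau_u$, where $c(t)$ is an integer vector of sum zero. Once the actions have differed, $c(t)\neq0$ and $|c(t+1)|_\infty\ge q|c(t)|_\infty-1>|c(t)|_\infty$. From then on, the difference never vanishes and never repeats a value. This gives (a) and (b).

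For claim 3, fix $\tau^0$ and $b<b'<\beta(\tau^0)$. Lift each block in (4) so that it starts in $[0,1)^d$ and ends at some $j\in\mathbb Z^d$. It defines the map
$$g(y)=q^{-k}(y+j)-\sum_{t<k}q^{-t-1}\tau_{w_t}.$$
Keep the blocks whose $j$ lies in the most frequent class modulo $4$. For large $k$, their number $I$ exceeds $q^{dk}$. For $\tau$ in a small cube around $\tau^0$, these maps send $[-1,2]^d$ into itself along blocks of reward at least $kb$. Let $\nu_\tau$ be their self-similar measure with equal weights. On its support, $\liminf J^*_T/T\ge b$.

Consider two points whose codes begin with different maps. If these maps have the same word, the points are at least $q^{-k}$ apart. Otherwise, some $\tau_u$ has a coefficient of modulus at least $q^{-k}/2$ in their difference. In both cases, the parameters for which the points are within $r$ have measure at most $Cr^d$. Splitting by the length $s$ of the common prefix,
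$$\int(\nu_\tau\otimes\nu_\tau)\{|x-x'|\le r\}\,d\tau\le C\sum_{s\ge0}I^{-s}(q^{ks}r)^d\le Cr^d .$$
By Fatou's lemma, for almost every $\tau$ in the cube, $\nu_\tau$ has finite lower density $\nu_\tau$-almost everywhere. It is then absolutely continuous [16, Theorem 2.12].

The set $\{\liminf J^*_T/T\ge b\}$ thus has positive measure. It contains its preimage under $f_{a^1}$, which preserves Lebesgue measure and is ergodic, so it has full measure. For each rational $b$, countably many such cubes cover $\{\tau:\beta(\tau)>b\}$. Claims 1 and 2 and Theorem 4.3 complete the proof. ■

Under Assumption 4.1, the VRL algorithm therefore never underestimates the long-run value in the limit. It overestimates with non-vanishing probability whenever a periodic orbit has mean reward above $\beta$. The error has two possible sources.

*Short cycles.* Let $z$ be a fixed point of $f_{a^1}$, and let $\rho(x,u)=-\mathrm{dist}(x,z)$. By Assumption 4.1(b), the only invariant measure of mean zero is a Dirac mass, so $\beta<0$. With probability bounded away from zero as $n\to\infty$, the algorithm still predicts an average return close to $0$.

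*Spurious control.* Let $d=2$, $m\ge q$ and $\tau_u=(0,t_u)$, where $1$ and the $t_u$ are rationally independent. Let $\rho=\cos(2\pi x^{(1)})$. The actions have no effect on the reward, and the true average return tends to $0$ almost everywhere. However, uniform random actions on the circle $x^{(1)}=0$ give an invariant measure of entropy $\log m+\log q\ge2\log q$. Hence $\beta=1$, and the predicted average return converges in probability to the largest possible reward.
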